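# Coherence Pursuit Below the Rank: The Sharp Sketch Dimension for Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence Pursuit (CoP), due to Rahmani and Atia, tells inliers from outliers by summing the squared inner products of each data point with the others. This paper asks how far the data can be compressed before this stops working. Existing sketches for robust PCA keep more than $r$ rows, where $r$ is the dimension of the inlier subspace, because with fewer rows that subspace is mapped onto the whole space. We show that the true requirement is of order $\sqrt{r\log n}$ for $n$ data points. With $n_1$ uniform inliers and $n_2$ uniform outliers in $\mathbb R^m$, the critical number of rows is
$$d_*=2\left(\sqrt{\log n_1}+\sqrt{\log n_2}\right)\sqrt{\rho+\rho^2/n_1},\qquad \rho=\frac{rm}{m-r}.$$
Below $d_*$, no sketching matrix and no algorithm can identify the outliers. Above $d_*$, unmodified CoP identifies them if $rn=o(n_1^2)$, and a two-pass version does so if $n_2=O(n_1)$. We also give guarantees with $O(\sqrt{r\log n}+\log n)$ rows for deterministic data, covering structured outliers, noise and arbitrary inliers.

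## I. Introduction

Principal Component Analysis (PCA) fits a low-dimensional subspace to the columns of a data matrix, and a few stray columns can ruin the fit. The column-wise robust PCA problem is to decide which columns are inliers and which are outliers. When the matrix $X\in\mathbb R^{m\times n}$ is large, one would like to decide from a sketch $\Phi X$, where $\Phi$ has $d\ll m$ rows.

If the inliers span an $r$-dimensional subspace, then $d>r$ looks unavoidable. For $d\le r$, the image of the subspace is generically all of $\mathbb R^d$. In the random model below, the sketched columns are then in general position, so no linear dependence marks the inliers.

The ranking step of Coherence Pursuit (CoP) [1] is unusual in that it never uses linear dependence. This suggests a question. *Does CoP still work below the rank, how many rows does it need, and can another method manage with fewer?*

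### A. The data and the sketch

**Data Model 1.** The columns $x_1,\dots,x_n$ of $X$ are unit vectors. A set $\mathcal I$ of size $n_1$ indexes the inliers. They lie in (or, in Section IV-C, near) an $r$-dimensional subspace $\mathcal U$ with orthogonal projector $P$. The other $n_2\ge1$ columns are the outliers and form the matrix $B$. Algorithms are given $n_1$.

The sharp results concern the random model of [1], in the following regime.

**Assumption 1.** The subspace $\mathcal U$ and the set $\mathcal I$ are uniformly random and independent. Given these, the columns are independent. Inliers are uniform on the unit sphere of $\mathcal U$, and outliers are uniform on $\mathbb S^{m-1}$.

**Assumption 2.** We have $r\to\infty$, $\limsup r/m<1$, $n_1\ge r$ and $\log n=o(r)$.

Under Assumption 1, unless stated otherwise, $\Phi$ is any fixed matrix with orthonormal rows. It may simply select $d$ rows of $X$. Equivalently, $\mathcal U$ may be fixed and $\Phi$ uniformly random.

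### B. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Positive constants $c,C$ may change from line to line. "Whp" means with probability tending to one. Put
$$L=\log n,\quad \ell_j=2\sqrt{\log n_j},\quad \ell=\ell_1+\ell_2,\quad \frac1\rho=\frac1r-\frac1m,\quad s=\frac d{\sqrt\rho}.$$
Under Assumption 2, $\rho\asymp r$ and $\ell\asymp\sqrt L$.

**Definition 1.** Let $y_i=\sqrt d\,\Phi x_i/\|\Phi x_i\|$ and $G_{ik}=y_i^Ty_k/d$. The *sketched coherence value* of column $i$ is $p(i)=\sum_{k\ne i}G_{ik}^2$. A score *separates* if it is larger at every inlier than at every outlier.

## II. Related Work

The sketching designs of Rahmani and Atia [2] and of Li and Haupt [3] preserve the rank of the inliers and keep the outliers outside their span. This forces $d>r$. The projection step in [1] likewise uses a multiple of $r$ dimensions. For subspace clustering, the guarantees in [4], [5] need $d$ at least of order $r$, and [4] regards further reduction as ill-posed. The thresholds for subspace recovery in [6], [7] also presuppose a proper subspace. We know of no earlier guarantee for outlier identification with $d\le r$.

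The closest precedent for the square root is in communication complexity. Raz [8] showed that $O(\sqrt m)$ bits decide whether a vector lies in a given subspace or in its orthogonal complement. Grupel [9] gave a variant using $O(\sqrt m)$ random linear measurements, and a matching bound for protocols of bounded rank. There the subspace is known, and one vector is tested with constant error probability. We use the same geometric effect, but must learn the test from the unlabeled sketch. Moment estimators with square-root sample complexity appear in [10]–[12], and the estimator in Theorem 5 is of that type.

We also borrow several ideas from clustering and robust statistics. Our term $\rho^2/n_1$ is analogous to the price of unknown centers in Gaussian mixtures [13]. Leave-one-out refinement comes from [14]. Label swapping is a standard route to lower bounds for exact recovery [15]. Choosing weights that make moments look isotropic is in the spirit of [16].

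### A. Motivation and summary of contributions

The requirement $d>r$ comes from methods that look for linear dependence. We show that the problem itself does not impose it.

- CoP identifies all outliers from a sketch with $O(\sqrt{r\log n})$ rows, provided $rn=O(n_1^2)$.
- No method succeeds below $d_*$, even with adaptively chosen rows.
- CoP attains $d_*$, including the constant, when $rn=o(n_1^2)$. A second pass attains it when $n_2=O(n_1)$.
- The square-root scaling persists for deterministic data.

## III. Proposed Method

The first method is CoP with exponent 2, run on the sketch.

> **Algorithm 1 (sketched CoP).** Compute $p$. Declare the $n_1$ columns with the largest values to be the inliers.

Once the labels are correct, any $r$ of the declared inliers, read at full length, almost surely span $\mathcal U$ under Assumption 1.

### A. What survives the compression

Define the traceless matrices $\xi_i=y_iy_i^T-I$, and let $M_T=\sum_{k\in T}\xi_k$. Since $\langle\xi_i,\xi_k\rangle=d^2G_{ik}^2-d$,
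$$p(i)=\frac{n-1}d+\frac1{d^2}\langle\xi_i,\,M_{[n]}-\xi_i\rangle.\tag{1}$$
Let
$$\Sigma=\frac mr\Phi P\Phi^T,\qquad K=\Sigma-I,\qquad \Delta=\frac{d\,\Sigma}{\operatorname{tr}\Sigma}-I.$$
Sketched outliers are isotropic, while sketched inliers have covariance proportional to $I+\Delta$. For $d\ll r$, every eigenvalue of $\Delta$ is small, so no single direction reveals the inliers. Nevertheless $\|\Delta\|_F\approx s$, which is large once $d\gg\sqrt r$.

Heuristically, the log-likelihood ratio of column $i$ is $\frac12\langle\xi_i,\Delta\rangle$ plus a constant. By (1), CoP is this test with $\Delta$ estimated from the data.

### B. A second pass

Outliers add noise to that estimate, and a second pass removes most of it.

> **Algorithm 2 (two-pass CoP).**
> 1. For each $i$, let $\mathcal S_i$ consist of the $n_1$ indices $k\ne i$ with the largest values of $p(k)-G_{ik}^2$. Break ties by index.
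> 2. Rank the columns by $p'(i)=\sum_{k\in\mathcal S_i}G_{ik}^2$, and declare the top $n_1$ to be the inliers.

The subtraction in step 1 makes $\mathcal S_i$ a function of the columns other than $i$.

### C. Arbitrary inliers

Unevenly spread inliers can have very different coherence values. In that case we search instead for the $n_2$ least mutually coherent columns.

> **Algorithm 3 (weighted CoP).** Minimize the convex function $\sum_{i,k}w_iw_kG_{ik}^2$ over $w\in[0,1]^n$ with $\sum_iw_i=n_2$. Declare column $i$ an outlier if $w_i\ge1/2$.

### D. Computational complexity

By (1), Algorithm 1 takes $O(nd^2)$ operations given the sketch. At the threshold this is $O(nr\log n)$, which is less than the number of entries of $X$ when $r\log n\ll m$. Algorithm 2 takes $O(n^2d)$ operations. Algorithm 3 is a convex quadratic program in $n$ variables.

## IV. Theoretical Investigations

We treat unstructured outliers first, then the lower bound, and then deterministic data. The proofs are in Sections V and VI.

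### A. Outlier identification below the rank

We begin with expected values. Let $\mu=\mathbb E[\xi_i\mid\Sigma]$ for an inlier $i$. For an outlier this expectation is zero.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\sqrt r\le d=o(r)$. Whp, each of $K,\Delta,\mu$ has spectral norm $O(\sqrt{d/r})$ and Frobenius norm $(1+o(1))s$. Any two of them differ by $o(s)$ in Frobenius norm.*

By (1), the conditional mean of $p$ is larger at an inlier than at an outlier by $(1+o(1))n_1/\rho$. Without sketching, the gap is $(n_1-1)/\rho$. Compression therefore leaves the gap intact and only increases the fluctuations.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon>0$. If $d=o(r)$ and*
$$d\ge(1+\epsilon)\,\ell\sqrt{\rho+\rho^2n/n_1^2},\tag{2}$$
*then $p$ separates whp.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n_2=O(n_1)$. Fix $\epsilon>0$, and let $d_*=\ell\sqrt{\rho+\rho^2/n_1}$. If $(1+\epsilon)d_*\le d=O(d_*)$, then $p'$ separates whp.*

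The upper limit on $d$ in Theorem 3 is harmless, since surplus rows can be discarded.

### B. No method can use fewer rows

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, fix $\epsilon\in(0,1)$, and let $d\le(1-\epsilon)d_*$. Then every estimator $\hat{\mathcal I}$ based on $(\Phi,\Phi X)$ satisfies $\mathbb P(\hat{\mathcal I}=\mathcal I)\to0$. This holds for every $d\times m$ matrix $\Phi$, even if each row is chosen after seeing the earlier rows of the sketch.*

**Remark 1.** If $rn=o(n_1^2)$, the bound in (2) and $d_*$ agree to first order. Unmodified CoP is then optimal among all algorithms, efficient or not. This regime allows $n_2/n_1\to\infty$. For $n_1=n_2\gg r$ and $m\gg r$, the threshold is $4\sqrt{r\log n}$. The saving over $r$ rows is thus a large-rank effect.

**Remark 2.** If $n_2/n_1\to\infty$ and $rn/n_1^2\not\to0$, Theorems 2 and 4 both apply but do not match. We do not determine the threshold in that regime.

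### C. Structured outliers, noise and arbitrary inliers

In this subsection $X$ is deterministic and $\Phi$ has independent $\mathcal N(0,1)$ entries. Neither assumption is used, and $C$ is an absolute constant. Let
$$p_0(i)=\sum_{k\ne i}(x_i^Tx_k)^2,\qquad \hat p(i)=\frac1{d(d-1)}\sum_{k\ne i}\|\Phi x_k\|^2\,(dG_{ik}^2-1).$$

**Theorem 5.** *If $d\ge2L$, then with probability at least $1-1/n$,*
$$\max_i|\hat p(i)-p_0(i)|\le C\left(\|XX^T\|\sqrt{\frac Ld}+\|XX^T\|_F\frac{\sqrt L}d\right).$$

For example, take $n_1\gg r$ uniform inliers. Add at most $n_1/(4r)$ outliers, arbitrarily clustered, with $\|Px_j\|^2\le1/4$. Whp the gap in $p_0$ is at least $(\frac12-o(1))n_1/r$, while $\|XX^T\|=O(n_1/r)$ and $\|XX^T\|_F=O(n_1/\sqrt r)$. So $\hat p$ separates with $d=O(\sqrt{rL}+L)$.

**Theorem 6.** *Suppose that*
$$\min_{i\in\mathcal I}\|Px_i\|^2-\max_{j\notin\mathcal I}\|Px_j\|^2\ge\theta>0\qquad\text{and}\qquad d\ge C\left(\frac{\sqrt{rL}}\theta+\frac L{\theta^2}\right).$$
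*Then the expected number of columns mislabeled by Algorithm 3 is at most $1+28\,\theta^{-1}\sqrt r\,\|B^TB\|_F$.*

Here the inliers may be noisy and distributed in any way. For fixed $\theta$, the bound is $o(n_2)$ whenever the effective rank $n_2^2/\|B^TB\|_F^2$ of the outliers is much larger than $r$.

## V. Proofs of the Main Results

We use three standard inequalities.

- **(F1)** Hanson–Wright [17]. Let $g$ be standard Gaussian, $W$ symmetric and $t\ge1$. Then $|g^TWg-\operatorname{tr}W|\le C(\|W\|_F\sqrt t+\|W\|t)$ with probability at least $1-e^{-t}$.
- **(F2)** Covariance estimation [17]. Let $v_1,\dots,v_k\in\mathbb R^d$ be i.i.d. with subgaussian norm $O(1)$. Then $\|\sum_l(v_lv_l^T-\mathbb Ev_lv_l^T)\|\le C(\sqrt{kd}+d)$ with probability at least $1-2e^{-d}$.
- **(F3)** Matrix Chernoff [18]. Let $W_l$ be independent positive semidefinite matrices of order $N$ with $\|W_l\|\le b$. Then $\mathbb E\|\sum W_l\|\le2\|\sum\mathbb EW_l\|+b\log N$.

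Through the proof of Theorem 4, Assumptions 1 and 2 hold, we condition on $\mathcal I$, and $\sqrt r\le d=o(r)$. In particular $s\ge c$ and $s^2=o(d)$.

Let $\mathcal A(\Delta)$ be the law of $\sqrt d\,(I+\Delta)^{1/2}g/\|(I+\Delta)^{1/2}g\|$ for standard Gaussian $g$. Given $\Sigma$, the $y_i$ are independent, with law $\mathcal A(\Delta)$ for inliers and $\mathcal A(0)$ for outliers. These laws have subgaussian norm $O(1)$ when $\|\Delta\|\le1/2$.

### Proof of Lemma 1

**Lemma 7.** *Let $Z_k$ be independent centered symmetric matrices. Suppose that, uniformly in $k$, $\mathbb E\big|\|Z_k\|_F^2-d^2\big|=o(d^2)$ and $\sup_{\|Q\|_F=1}\mathbb E\langle Z_k,Q\rangle^2=o(d^2)$. Then for deterministic $c_k$, whp $\|\sum c_kZ_k\|_F^2=(1+o(1))d^2\sum c_k^2$.*

Take $\mathcal U$ to be the span of the first $r$ coordinates and $\Phi=(\Omega\Omega^T)^{-1/2}\Omega$, where $\Omega$ has independent standard Gaussian columns $g_1,\dots,g_m$. Define
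$$I+K_1=\frac1r\sum_{k\le r}g_kg_k^T,\qquad I+K_0=\frac1m\sum_{k\le m}g_kg_k^T.$$
Then $K=(I+K_0)^{-1/2}(K_1-K_0)(I+K_0)^{-1/2}$. By (F2), $K_0$, $K_1$ and $K$ have spectral norm $O(\sqrt{d/r})$.

Next, $K_1-K_0=\sum_kc_k(g_kg_k^T-I)$ with $c_k=\mathbf 1_{k\le r}/r-1/m$, and $\sum c_k^2=1/\rho$. By Lemma 7 its Frobenius norm is $(1+o(1))s$. Its trace has mean zero and variance $2d/\rho$, so its component along $I$ has Frobenius norm $o(s)$. Also $\|K-(K_1-K_0)\|_F=o(s)$. Since $\Delta$ is $1+o(1)$ times the traceless part of $K$, the claims about $K$ and $\Delta$ follow.

Fix such a $\Sigma$. Let $u$ be uniform on $\mathbb S^{d-1}$, and put $v=\sqrt d(I+\Delta)^{1/2}u$ and $\zeta=u^T\Delta u$. Then $|\zeta|\le1/2$ and $v/\sqrt{1+\zeta}\sim\mathcal A(\Delta)$. Recall that
$$\mathbb E(u^TWu)^2=\frac{(\operatorname{tr}W)^2+2\|W\|_F^2}{d(d+2)}.$$
For traceless symmetric $Q$ with $\|Q\|_F=1$, this gives $\mathbb E(v^TQv)^2\le Cs^2$. It also gives $\mathbb E\zeta^2\le C/r$. As $\mathbb E\,v^TQv=\langle\Delta,Q\rangle$,
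$$|\langle\mu-\Delta,Q\rangle|=\left|\mathbb E\frac{\zeta\,v^TQv}{1+\zeta}\right|\le\frac{Cs}{\sqrt r}.$$
Hence $\|\mu-\Delta\|_F=O(d/r)$, which proves the claims about $\mu$. ∎

The same computation shows that, conditionally on such a $\Sigma$,
$$\mathbb E\langle\xi_i,Q\rangle^2\le\begin{cases}Cs^2\|Q\|_F^2,&i\in\mathcal I,\\ 2\|Q\|_F^2,&i\notin\mathcal I.\end{cases}\tag{3}$$
By subgaussianity and a union bound, whp
$$\max_{i\ne k}(y_i^Ty_k)^2=O(dL).\tag{4}$$

### Proof of Theorem 2

We need three lemmas, which are used again in the next two proofs.

**Lemma 8.** *Let $T$ be a fixed set of $k$ columns, of which $k_1\ge d$ are inliers. Put $\gamma_T=d/\sqrt{\rho+\rho^2k/k_1^2}$, so that $\gamma_T\le s$. Whp,*
$$\|M_T\|_F^2=(1+o(1))(k_1^2s^2+kd^2),\qquad \|M_T\|\le\frac{C\|M_T\|_F}{\sqrt d},$$
$$\frac{\langle M_T,\Delta\rangle}{\|M_T\|_F}=(1+o(1))\gamma_T+o(1).$$

**Lemma 9.** *Let $a\to\infty$ with $a^2=o(d)$. Let $\Delta,Q,R$ be deterministic symmetric matrices with $\operatorname{tr}\Delta=0$ and $\|\Delta\|\to0$. Let $y\sim\mathcal A(\Delta)$ and $\xi=yy^T-I$, and fix $t>0$.*

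*(a) If $\operatorname{tr}Q=0$, $\|Q\|_F=1$, $a\|Q\|\to0$ and $\langle\Delta,Q\rangle=O(a)$, then for either sign*
$$\mathbb P\big(\pm\langle\xi-\Delta,Q\rangle>ta\big)=e^{-(t^2/4+o(1))a^2}.$$

*(b) If $\|R\|\to0$, $\|R\|_F=o(a)$ and $\|\Delta\|_F=O(a)$, then $\mathbb P(|\langle\xi,R\rangle|>ta^2)\le e^{-\omega(a^2)}$.*

Lemma 9 holds for all such sequences. It therefore holds uniformly over families that satisfy its hypotheses uniformly.

**Lemma 10.** *Let $T$ be as in Lemma 8, with $\gamma=\gamma_T\to\infty$. For each $i$, let $N_i$ be a traceless symmetric matrix determined by the columns other than $i$. Suppose that whp*
$$\max_i\|N_i-M_T\|_F=o(\|M_T\|_F/s),$$
*and put $\sigma_i=\langle\xi_i,N_i\rangle/(\gamma\|M_T\|_F)$.*

*(a) There is an event $\mathcal G$ of probability $1-o(1)$ such that, for fixed $t>0$ and uniformly in $i$,*
$$\mathbb P\big(\mathcal G,\ |\sigma_i-\mathbf 1_{i\in\mathcal I}|>t\big)\le e^{-(t^2/4-o(1))\gamma^2}.$$

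*(b) If $\gamma\ge(1+\epsilon)\ell$, then $\sigma$ separates whp.*

Take $T=[n]$ and $N_i=M_{[n]}-\xi_i$. We have $\|\xi_i\|_F\le d$, $\|M_{[n]}\|_F\ge cd\sqrt n$ and $s/\sqrt n\le d/r\to0$. So Lemma 10 applies. Condition (2) says exactly that $\gamma_{[n]}\ge(1+\epsilon)\ell$. By (1), $p$ is an increasing affine function of $\sigma$. ∎

### Proof of Theorem 3

Here $s\asymp\gamma_{[n]}\asymp\sqrt L$, and whp $\|M_{[n]}\|_F\asymp\|M_{\mathcal I}\|_F\asymp ns$.

Let $\sigma$ be the score in the previous proof. Call column $k$ *typical* if $|\sigma_k-\mathbf 1_{k\in\mathcal I}|\le1/4$. By Lemma 10(a) and Markov's inequality, whp at most $n^{1-c}$ columns are atypical.

By (4), deleting the contribution of column $i$ changes $\sigma_k$ by $O(dL)/(nL)=o(1)$. So in the ranking that defines $\mathcal S_i$, typical inliers precede typical outliers. Either $\mathcal S_i$ contains no typical outlier, or it contains every typical inlier other than $i$. Since $|\mathcal S_i|=|\mathcal I|$, in both cases
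$$|\mathcal S_i\,\triangle\,\mathcal I|\le2n^{1-c}+2.$$

Apply (F3), given $\Sigma$, to the operators $Q\mapsto\langle\xi_k,Q\rangle\xi_k$, whose norms are at most $d^2$. By (3), the expected norm of their sum is $O(ns^2+d^2\log d)=O(nL^2)$. Hence whp
$$\sum_k\langle\xi_k,Q\rangle^2\le nL^3\|Q\|_F^2\quad\text{for all }Q.$$
By Cauchy–Schwarz, simultaneously for all $i$,
$$\|M_{\mathcal S_i}-M_{\mathcal I}\|_F\le\sqrt{(2n^{1-c}+2)\,nL^3}=o(n)=o(\|M_{\mathcal I}\|_F/s).$$
Now apply Lemma 10(b) with $T=\mathcal I$ and $N_i=M_{\mathcal S_i}$. We have $\gamma_{\mathcal I}=\ell d/d_*\ge(1+\epsilon)\ell$ and $p'(i)=n_1/d+\langle\xi_i,N_i\rangle/d^2$. ∎

### Proof of Theorem 4

We show that exchanging one inlier with one outlier, while slightly shifting $\Sigma$, makes the data far more likely. The shift accounts for the term $\rho^2/n_1$.

**Step 1: Reductions and densities.** Fix any internal randomness of the method. We may assume that each row of $\Phi$ is a unit vector orthogonal to the earlier rows. By adding rows, we may assume $d=\lfloor(1-\epsilon)d_*\rfloor$. Thus $s\asymp\sqrt L$ and $L=o(d)$.

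Given the first $a$ rows of $X$, the law of the remaining rows is invariant under rotations of $\mathbb R^{m-a}$. By induction on $a$, an adaptive sketch has the same law, for each $\mathcal I$, as the first $d$ rows of $X$. So we take $\Phi$ fixed.

Let $z_k=\sqrt m\,\Phi x_k$, $\beta=r/(m-r)$ and $\psi_N(q)=-(N-d-2)\log(1-q/N)$. The matrix $\Phi P\Phi^T$ has the matrix beta law [20], and the $z_k$ are linear images of marginals of spheres. On their supports, the densities of $\Sigma$, of an inlier and of an outlier are
$$\pi(\Sigma)\propto\det(I+K)^{(r-d-1)/2}\det(I-\beta K)^{(m-r-d-1)/2},$$
$$f_\Sigma(z)\propto(\det\Sigma)^{-1/2}e^{-\psi_r(z^T\Sigma^{-1}z)/2},\qquad f_0(z)\propto e^{-\psi_m(\|z\|^2)/2}.$$
The omitted constants depend only on $m,r,d$. The joint density of $\Sigma$ and $Z=(z_k)$ is
$$F_{\mathcal I}(\Sigma,Z)=\pi(\Sigma)\prod_{k\in\mathcal I}f_\Sigma(z_k)\prod_{k\notin\mathcal I}f_0(z_k).$$

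We have $d\sqrt{d/r}=O(\sqrt{dL})$. So by (F1) and Lemma 1, whp
$$z_k^T\Sigma_*^{-1}z_k=d+O(\sqrt{dL})\tag{5}$$
for every $k$ and every $\Sigma_*$ with $\|\Sigma_*-I\|=O(\sqrt{d/r})$. For $q$ in this range and $N\in\{r,m\}$,
$$\psi_N'(q)=1+O(\sqrt{dL}/r),\quad \psi_N''(q)=O(1/r),\quad \psi_N(q)=q+\text{const}+o(L).\tag{6}$$
By Lemma 8 and (5), $\sum_{k\in\mathcal I}y_ky_k^T$ and each $\sum_{k\in\mathcal I\setminus i}z_kz_k^T$ equal $n_1(I+o(1))$ in spectral norm.

**Step 2: The effect of an exchange.** For $i\in\mathcal I$ and $j\notin\mathcal I$, put
$$\mathcal I'=(\mathcal I\setminus\{i\})\cup\{j\},\qquad J=z_jz_j^T-z_iz_i^T,\qquad h=\frac1{\rho+n_1},\qquad \Sigma'=\Sigma+hJ.$$
By (4) and (5), $\|J\|_F^2=(2+o(1))d^2$ and $z_j^TJz_j=(1+o(1))d^2$. Also $\|hJ\|=O(d/r)$ and $hd^2=O(L)$. All estimates in this step are uniform in $i,j$.

Let $\Lambda_i(\Sigma)=\log\pi(\Sigma)+\sum_{k\in\mathcal I\setminus i}\log f_\Sigma(z_k)$. We compute its second derivative in direction $J$ at a point $\Sigma_*$ between $\Sigma$ and $\Sigma'$.

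- The prior contributes $-(1+o(1))\frac\rho2\|J\|_F^2$, because $r+\beta^2(m-r)=\rho$.
- The inlier determinants contribute $(1+o(1))\frac{n_1}2\|J\|_F^2$.
- For $q_k=z_k^T\Sigma_*^{-1}z_k$, we have $q_k''=2z_k^T\Sigma_*^{-1}J\Sigma_*^{-1}J\Sigma_*^{-1}z_k\ge0$. Cauchy–Schwarz gives $(q_k')^2\le q_kq_k''/2$. By (6), the $\psi_r$ terms contribute $-(\frac12+o(1))\sum_kq_k''=-(1+o(1))n_1\|J\|_F^2$.

The total is $-(1+o(1))d^2/h$. By Taylor's theorem,
$$\Lambda_i(\Sigma')-\Lambda_i(\Sigma)=h\langle\nabla\Lambda_i(\Sigma),J\rangle-\tfrac12hd^2+o(L).$$

Since $J$ has rank at most two, $\log\det\Sigma'-\log\det\Sigma=o(1)$. The resolvent identity gives $z_j^T\Sigma'^{-1}z_j=z_j^T\Sigma^{-1}z_j-(1+o(1))hd^2$. By (6),
$$\log\frac{f_{\Sigma'}(z_j)f_0(z_i)}{f_0(z_j)f_\Sigma(z_i)}=\tfrac12\langle I-\Sigma^{-1},J\rangle+\tfrac12hd^2+o(L).$$
Adding the last two displays,
$$\log\frac{F_{\mathcal I'}(\Sigma',Z)}{F_{\mathcal I}(\Sigma,Z)}=\tfrac12\langle H_i,J\rangle+o(L),\qquad H_i=I-\Sigma^{-1}+2h\nabla\Lambda_i(\Sigma).\tag{7}$$

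**Step 3: The matrix $H_i$.** Call a matrix *negligible* if whp, uniformly in $i$, its spectral norm is $o(1)$ and its Frobenius norm is $o(s)$. Write $\simeq$ for equality up to a negligible matrix. Any matrix of spectral norm $O(d/r)$ is negligible. In particular $I-\Sigma^{-1}\simeq K$, and
$$2h\nabla\log\pi=h\big[(r-d-1)(I+K)^{-1}-\beta(m-r-d-1)(I-\beta K)^{-1}\big]\simeq-h\rho K.$$

For an inlier, put $q_k=z_k^T\Sigma^{-1}z_k$ and $\lambda_k=\psi_r'(q_k)\|z_k\|^2/d$. Then
$$2\nabla\log f_\Sigma(z_k)=\Sigma^{-1}\big[\xi_k-K+(\lambda_k-1)y_ky_k^T\big]\Sigma^{-1}.\tag{8}$$
We claim that $V=h\sum_{k\in\mathcal I}(\lambda_k-1)y_ky_k^T$ is negligible. Its spectral norm is $o(1)$ because $\max_k|\lambda_k-1|=o(1)$, by (5) and (6).

For the Frobenius norm, condition on $\Sigma$. The variable $\psi_r'(q_k)q_k$ is distributed as $(r-d-2)\chi_d^2/\chi^2_{r-d}$ with independent chi-squares. It has mean $d$ and variance $O(d)$. Hence $\mathbb E(\lambda_k-1)^2=o(1)$. Since $\Sigma^{-1/2}z_k$ is rotation invariant, also $\mathbb E\lambda_ky_ky_k^T=\Sigma$. Therefore
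$$\mathbb EV=hn_1(K-\mu),\qquad \mathbb E\|V-\mathbb EV\|_F^2=o(h^2n_1d^2)=o(s^2).$$
The claim follows from Lemma 1.

Now sum (8) over $\mathcal I\setminus i$ and multiply by $h$. The omitted term is negligible. So is the effect of the factors $\Sigma^{-1}=I+o(1)$, because $hM_{\mathcal I}$ and $K$ have spectral norm $o(1)$ and Frobenius norm $O(s)$. We obtain
$$H_i\simeq K-h\rho K+h(M_{\mathcal I}-n_1K)=hM_{\mathcal I}.$$

Fix $T\subset\mathcal I$ of size $\max(d,\lceil n_1/\log n_1\rceil)=o(n_1)$. By Lemma 8, $hM_T$ is negligible. So for $i\in T$,
$$H_i=hM_{\mathcal I\setminus T}+R_i,$$
where $R_i$ is negligible and is determined by $\Sigma$ and the inliers other than $i$. Apply Lemma 9(b) conditionally, with $a=\sqrt L$, and take a union bound over at most $n^2$ pairs. Whp,
$$\langle\xi_i,R_i\rangle=o(L)\quad\text{and}\quad\langle\xi_j,R_i\rangle=o(L)\qquad\text{for all }i\in T,\ j\notin\mathcal I.\tag{9}$$

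**Step 4: A favorable exchange exists.** Let $Q=M_{\mathcal I\setminus T}/\|M_{\mathcal I\setminus T}\|_F$. By Lemma 8,
$$\|Q\|=O(d^{-1/2}),\qquad \langle Q,\Delta\rangle=(1-\epsilon+o(1))\ell,\qquad h\|M_{\mathcal I\setminus T}\|_F\asymp\sqrt L.$$
Given $\Sigma$ and $Q$, the outliers and the columns in $T$ are independent, and Lemma 9(a) applies with $a=\sqrt L$.

Pass to a subsequence on which $\ell_2/\sqrt L\to b$. If $0<t<b$, each outlier satisfies $\langle\xi_j,Q\rangle>t\sqrt L$ with probability $\omega(1/n_2)$, so whp one of them does. If $b=0$, any one outlier has $\langle\xi_j,Q\rangle=o(\sqrt L)$ whp. The same reasoning applies to the lower tail on $T$, since $\log|T|\sim\log n_1$. Thus whp there are $i\in T$ and $j\notin\mathcal I$ with
$$\langle\xi_j,Q\rangle\ge\ell_2-o(\sqrt L),\qquad \langle\xi_i,Q\rangle\le(1-\epsilon)\ell-\ell_1+o(\sqrt L).\tag{10}$$

For this pair, write
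$$\langle H_i,J\rangle=\frac{\|z_j\|^2}d\langle\xi_j,H_i\rangle-\frac{\|z_i\|^2}d\langle\xi_i,H_i\rangle+\frac{\|z_j\|^2-\|z_i\|^2}d\operatorname{tr}R_i.$$
The last term is $O(\sqrt{L/d})\cdot\sqrt d\,\|R_i\|_F=o(L)$. By (5), (9) and (10),
$$\langle H_i,J\rangle\ge h\|M_{\mathcal I\setminus T}\|_F\,\epsilon\ell-o(L).$$
So the ratio in (7) is at least $n^c$ for some $c>0$ depending on $\epsilon$.

**Step 5: Counting.** Let $\mathbb P_{\mathcal I}$ be the law with density $F_{\mathcal I}$. Let $\mathcal E_{ij}$ be the event $F_{\mathcal I}(\Sigma,Z)\le n^{-c}F_{\mathcal I'}(\Sigma+hJ,Z)$. We have shown that whp some $\mathcal E_{ij}$ occurs.

For fixed $Z$, the map $\Sigma\mapsto\Sigma+hJ$ is a translation, and $\hat{\mathcal I}$ depends only on $Z$. Integrating first over $\Sigma$ gives
$$\mathbb P_{\mathcal I}(\hat{\mathcal I}=\mathcal I,\ \mathcal E_{ij})\le n^{-c}\,\mathbb P_{\mathcal I'}(\hat{\mathcal I}=\mathcal I).$$
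Sum over $(\mathcal I,i,j)$. Each ordered pair $(\mathcal I,\mathcal I')$ occurs at most once, and $\sum_{\mathcal I}\mathbb P_{\mathcal I'}(\hat{\mathcal I}=\mathcal I)\le1$ for each $\mathcal I'$. Dividing by $\binom n{n_1}$ yields $\mathbb P(\hat{\mathcal I}=\mathcal I)\le n^{-c}+o(1)$. ∎

### Proof of Theorem 5

**Lemma 11.** *Let $\Phi$ be standard Gaussian with $d\ge2$ rows, let $W$ be a fixed symmetric matrix, and let $1\le t\le d$. For each fixed column $x_i$, with probability at least $1-e^{-t}$,*
$$\left|\frac{\langle\xi_i,\Phi W\Phi^T\rangle}{d(d-1)}-x_i^TWx_i\right|\le C\left(\|W\|\sqrt{\frac td}+\|W\|_F\frac{\sqrt t}d\right).$$

Take $W=\sum_{k\ne i}x_kx_k^T$ and $t=2L$. The two terms on the left are $\hat p(i)$ and $p_0(i)$. Since $0\preceq W\preceq XX^T$, a union bound over $i$ completes the proof. ∎

### Proof of Theorem 6

Let $Q=\Phi P\Phi^T-rI$, so that $\mathbb E\|Q\|_F^2=rd(d+1)$. Apply Lemma 11 with $W=P$ and $t=2L$. With probability at least $1-1/n$,
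$$\min_{i\in\mathcal I}\langle\xi_i,Q\rangle-\max_{j\notin\mathcal I}\langle\xi_j,Q\rangle\ge\tfrac12\theta d(d-1).\tag{11}$$

Let $M=\sum_{j\notin\mathcal I}\xi_j$. On the feasible set, the objective of Algorithm 3 is an increasing affine function of $\|\sum w_k\xi_k\|_F^2$. The indicator of the outliers is feasible, so a minimizer satisfies $\|\sum w_k\xi_k\|_F\le\|M\|_F$.

Put $\eta=\sum_{i\in\mathcal I}w_i=\sum_{j\notin\mathcal I}(1-w_j)$. At most $4\eta$ columns are mislabeled. On the event (11),
$$\tfrac12\theta d(d-1)\,\eta\le\Big\langle\sum_kw_k\xi_k-M,\ Q\Big\rangle\le2\|M\|_F\|Q\|_F.$$

The matrix $\xi_j$ is a centered even function of the standard Gaussian vector $\Phi x_j$. Its Hermite expansion therefore has only even degrees, all at least two. Since $\|\xi_j\|_F^2=d(d-1)$, Mehler's formula gives
$$\mathbb E\langle\xi_j,\xi_l\rangle\le d(d-1)(x_j^Tx_l)^2.$$
Hence $\mathbb E\|M\|_F^2\le d(d-1)\|B^TB\|_F^2$. By Cauchy–Schwarz, the expected number of errors on the event (11) is at most
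$$16\,\theta^{-1}\sqrt{r\,\tfrac{d+1}{d-1}}\;\|B^TB\|_F\le28\,\theta^{-1}\sqrt r\,\|B^TB\|_F.$$
The complementary event contributes at most 1. ∎

## VI. Proofs of Intermediate Results

**Proof of Lemma 7.** Expand the square. By Markov's inequality, the diagonal terms sum to $(1+o(1))d^2\sum c_k^2$ whp. The off-diagonal sum has second moment
$$2\sum_{k\ne l}c_k^2c_l^2\,\mathbb E\langle Z_k,Z_l\rangle^2=o(d^4)\Big(\sum c_k^2\Big)^2.\qquad∎$$

**Proof of Lemma 8.** Condition on a $\Sigma$ satisfying Lemma 1. Write $M_T=k_1\mu+Z$, where $Z=\sum_{l\in T}(\xi_l-\mathbb E\xi_l)$. We have $\|\xi_l\|_F^2=d(d-1)$ and $\|\mu\|_F=o(d)$. So (3) and Lemma 7 give $\|Z\|_F^2=(1+o(1))kd^2$.

By (3), $\langle Z,\mu\rangle$ and $\langle Z,\Delta\rangle$ are centered with variance $O(k_1s^4+ks^2)$. Hence whp
$$\langle Z,\mu\rangle=o(sd\sqrt k),\qquad \langle Z,\Delta\rangle=o(k_1s^2)+o(d\sqrt k).$$
With Lemma 1, this proves the first and third claims. Applying (F2) separately to the inliers and the outliers gives $\|M_T\|\le C(k_1\sqrt{d/r}+\sqrt{kd})$, which is the second claim. ∎

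**Proof of Lemma 9.** For traceless $Q$, we have $\langle\xi,Q\rangle=g^T\tilde Qg/\nu$, where
$$\tilde Q=(I+\Delta)^{1/2}Q(I+\Delta)^{1/2},\qquad \nu=g^T(I+\Delta)g/d.$$
Here $\operatorname{tr}\tilde Q=\langle\Delta,Q\rangle$, and both norms of $\tilde Q$ are $1+o(1)$ times those of $Q$. By (F1), for fixed $\eta\in(0,1)$,
$$\mathbb P(|\nu-1|>\eta)\le e^{-c\eta^2d}=e^{-\omega(a^2)}.$$

(a) Let $\tau_l$ be the eigenvalues of $\tilde Q$, and let $Y=g^T\tilde Qg-\operatorname{tr}\tilde Q$. Since $a\max|\tau_l|\to0$, for each fixed real $\lambda$,
$$\log\mathbb Ee^{\lambda aY}=\sum_l\left[-\tfrac12\log(1-2\lambda a\tau_l)-\lambda a\tau_l\right]=(1+o(1))\lambda^2a^2.$$
By the Gärtner–Ellis theorem [19], $Y/a$ satisfies a large deviation principle with speed $a^2$ and rate $t^2/4$. As $\operatorname{tr}\tilde Q=O(a)$, division by $\nu\in[1-\eta,1+\eta]$ changes $t$ by $O(\eta)$. Let $\eta\to0$.

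(b) Replace $R$ by its traceless part. This leaves $\langle\xi,R\rangle$ unchanged and at most doubles the norms. Then $\operatorname{tr}\tilde R=\langle\Delta,R\rangle=o(a^2)$. For every fixed $A$, (F1) gives $g^T\tilde Rg=o(a^2)$ with probability at least $1-e^{-Aa^2}$. Combine this with the bound on $\nu$. ∎

**Proof of Lemma 10.** Let $\mathcal G$ be the event on which the hypothesis on the $N_i$ and the conclusions of Lemmas 1 and 8 hold. Put $Q_i=N_i/\|N_i\|_F$. On $\mathcal G$, $Q_i$ is within $o(1/s)$ of $M_T/\|M_T\|_F$ in Frobenius norm. Therefore
$$\|\Delta\|=o(1),\qquad \gamma\|Q_i\|\le\frac{Cs}{\sqrt d}+o(1)=o(1),\qquad \langle\Delta,Q_i\rangle=(1+o(1))\gamma.$$
These three conditions involve only $\Sigma$ and the columns other than $i$. Condition on those and apply Lemma 9(a) with $a=\gamma$, replacing $\Delta$ by $0$ if $i$ is an outlier. On $\mathcal G$ we have $\sigma_i=(1+o(1))\langle\xi_i,Q_i\rangle/\gamma$, and (a) follows.

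For (b), pass to a subsequence on which $\ell_j/\gamma\to b_j$, so that $b_1+b_2<1$. Choose $t_j>b_j$ with $t_1+t_2<1$. Since $n_j=e^{(b_j^2/4+o(1))\gamma^2}$, part (a) and a union bound show that whp every inlier has $\sigma_i\ge1-t_1$ and every outlier has $\sigma_i\le t_2<1-t_1$. ∎

**Proof of Lemma 11.** Write $x=x_i$ and $\chi=\|\Phi x\|$. Given $\Phi x$, choose an orthonormal basis $e_1,\dots,e_d$ with $e_1=\Phi x/\chi$. Then $\Phi^Te_1=\chi x+g_1$ and $\Phi^Te_a=g_a$ for $a\ge2$. The $g_a$ are independent standard Gaussian vectors in $x^\perp$, independent of $\chi$. Since $\xi_i=(d-1)e_1e_1^T-\sum_{a\ge2}e_ae_a^T$,
$$\frac{\langle\xi_i,\Phi W\Phi^T\rangle}{d-1}=\chi^2x^TWx+2\chi\,g_1^TWx+\Big[g_1^TWg_1-\frac1{d-1}\sum_{a\ge2}g_a^TWg_a\Big].$$
The bracket is a centered Gaussian quadratic form. By (F1) and the Gaussian tail bound, with probability at least $1-e^{-t}$ we have $\chi^2=d+O(\sqrt{dt})$ and $|g_1^TWx|\le C\|W\|\sqrt t$, and the bracket is $O(\|W\|_F\sqrt t+\|W\|t)$. Divide by $d$ and use $t\le d$. ∎
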